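# ON CONTINUOUS SELECTION IN POLYNOMIAL TIME FOR SEMILINEAR CORRESPONDENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a correspondence on a closed subset of $R^m$ be lower hemicontinuous with closed convex values. Let its graph be a Boolean combination of arbitrarily many linear inequalities with integer coefficients of polynomial length. It is shown that if some point of the value at each rational argument can be found in polynomial time, then a continuous selection can be evaluated exactly in polynomial time. The given algorithm is called at most $m+1$ times, which is optimal for a method that uses it as a black box. The proof constructs one triangulation of $R^m$ that refines all hyperplanes with bounded integer coefficients and permits point location in polynomial time. In particular, linear production games with an integer technology have a core allocation that is computable in polynomial time and continuous in endowments and prices.

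**1. Introduction.** Let a linear program in $x\in R^l$ depend on a parameter $b\in R^m$ through a continuous right-hand side $r(b)$:

$$P(b):\quad \text{Minimize } c\cdot x\quad\text{subject to}\quad Ax\ge r(b),\quad x\ge 0 .$$

Write $\Pi(b)$ for its value and $\zeta(b)$ for its set of optimal policies. Böhm [2] proved that $\zeta$ is lower hemicontinuous where it is nonempty, so that Michael's theorem [11] yields a continuous optimal policy. He exhibited one by minimizing $x_1,x_2,\dots$ successively over $\zeta(b)$, and he observed that his theorem covers the core of a game.

This construction requires optimization over $\zeta(b)$. When the constraints are too numerous to list, that can be much harder than finding one point. In a linear production game, for example, Owen [13] obtains a core allocation from a single small dual program, but the allocation jumps when the dual solution does. Testing membership in the same core is coNP-complete [4]. The nucleolus, the standard continuous selection, is NP-hard to compute [3]. Is a continuous solution then harder to compute than an arbitrary one?

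Theorem 2 shows that it is not, for every correspondence that satisfies Michael's hypotheses, has a closed domain, and is defined by linear inequalities with short integer coefficients. The inequalities need not be known. Only a bound on their coefficients and an algorithm producing some solution are used. The selection is

$$f(b)=\sum_v\lambda_v(b)\,s(v),$$

where $s$ is the given algorithm and the $\lambda_v(b)$ are the barycentric coordinates of $b$ in a triangulation that depends only on the dimensions and the coefficient bound.

The main work is to construct this triangulation (Theorem 1). It refines every hyperplane whose coefficients are integers of absolute value at most $U$, and the simplex containing a rational point $b$ is found in time polynomial in $m$, $\log U$ and the length of $b$. By contrast, deciding whether $b$ lies on any of these hyperplanes is NP-complete already for $U=1$, since this includes the equal subset sum problem [17]. Theorem 3 shows that the number of calls is optimal and that two natural relaxations of Michael's hypotheses fail. Applications to programs, extensions and games follow. The polynomial bounds are large, and no claim of practical speed is made.

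The existence of piecewise linear selections is known: see Walkup and Wets [16] for linear programs, and Aschenbrenner and Thamrongthanyalak [1] for semilinear correspondences. Such a selection may need exponentially many pieces. The point here is to evaluate it without listing them.

The closest algorithmic result is that of Frank and Tardos [6]. They use lattice reduction to decompose a vector into short integer vectors and to round it without changing the sign of any small linear form. Their decomposition is made separately for each input and is not continuous. Theorem 1 supplies decompositions that fit together. The idea of passing to a cube so small that the hyperplanes meeting it are concurrent, and then projecting from the common point to a face, is due to Meyer auf der Heide [10]. Fournier and Koiran [5] made his search uniform with an NP oracle. The present construction combines that idea with lattice reduction, a shifted grid and a bounded number of refinements. These place the common point inside the cube, so that the cones form a triangulation.

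Efficient continuous rules have been designed for particular problems, such as Birkhoff decompositions [12] and approximate cores of matching and spanning tree games [8]. The rules in [8] also have small Lipschitz constants, which is impossible in the present generality. The recent circuits of [15] compute value functions, which are continuous from the outset.

**2. Preliminaries.** The maximum norm is denoted by $\|\cdot\|$. The *length* of a rational vector is the number of its binary digits. All algorithms are deterministic. For standard facts on linear programs, including their solution in polynomial time, see [14].

DEFINITION 1. A *correspondence* $F$ from $B\subset R^m$ to $R^l$ has a nonempty value $F(b)\subset R^l$ at each $b\in B$. It is *lower hemicontinuous* (l.h.c.) if, whenever $b^k\to b$ in $B$, each point of $F(b)$ is a limit of points $x^k\in F(b^k)$. A *selection* is a function $f$ on $B$ with $f(b)\in F(b)$. A *search rule* is any function $s$ on the rational points of $B$ with $s(v)\in F(v)$.

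DEFINITION 2. A *form* on $R^m$ is an affine function $a(x)=a_0+a_1x_1+\dots+a_mx_m$ with integer coefficients. It is identified with its coefficient vector, and its *height* is $\max_i|a_i|$. Two points lie in the same *$U$-cell* if every form of height at most $U$ has the same sign ($+$, $0$ or $-$) at both. A set *has height $U$* if it is a union of $U$-cells. A function or correspondence has height $U$ if its graph does, and it is then called *semilinear*.

Thus the sets of height $U$ are the Boolean combinations of inequalities with integer coefficients bounded by $U$. Intersections, unions and complements preserve the height, however many are taken. For a family of problems, the dimensions and the logarithm of a known height are assumed to be polynomial in the length of the instance.

DEFINITION 3. A *triangulation* of $Y\subset R^m$ is a locally finite family of simplices, closed under taking faces, whose relative interiors partition $Y$. The *carrier* of $b\in Y$ is the simplex containing $b$ in its relative interior. If $v$ is a vertex of the carrier, $\lambda_v(b)$ is the barycentric coordinate of $b$ at $v$. For other vertices, $\lambda_v(b)=0$.

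The functions $\lambda_v$ are continuous and nonnegative. They satisfy $\sum_v\lambda_v(b)=1$ and $\sum_v\lambda_v(b)v=b$. Three known results will be needed.

PROPOSITION 1. *If a subset of $R^m\times R^l$ has height $W$, its projection to $R^m$ has height $(l+1)!\,W^{l+1}$.*

This follows from Motzkin's transposition theorem. A cell is given by conditions $g_j\cdot x+a_j(b)>0$ or $=0$. Their solvability in $x$ depends only on the signs of the numbers $\sum_j y_ja_j(b)$, where $y$ ranges over the nonzero solutions of $\sum_j y_jg_j=0$ with minimal support. Such a $y$ has at most $l+1$ nonzero entries. By Cramer's rule they may be taken to be integers bounded by $l!\,W^l$.

PROPOSITION 2 (Lenstra, Lenstra and Lovász [9]). *Given a rational basis of a lattice of rank $n$ and a rational $\rho>0$, one can find in polynomial time independent lattice vectors $u_1,\dots,u_t$, $t\ge0$, of Euclidean norm at most $2^n\rho$, whose span contains every lattice vector of Euclidean norm at most $\rho$.*

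One takes a reduced basis up to the last index whose Gram–Schmidt vector has norm at most $\rho$, and applies inequality (1.7) of [9].

PROPOSITION 3 (Böhm [2, Theorem 2]). *For fixed $A$ and $c$, the optimal policy set is an l.h.c. correspondence of the right-hand side on the set where it is nonempty.*

**3. Main results.**

THEOREM 1. *For all positive integers $m$ and $U$ there is a triangulation $\mathcal T(m,U)$ of $R^m$ with the following properties.*

(i) *The relative interior of each simplex lies in a single $U$-cell.*

(ii) *Each simplex has diameter at most one. Each vertex $v$ is rational, with length polynomial in $m$, $\log U$ and $\log(2+\|v\|)$.*

(iii) *One algorithm, given $m$, $U$ and a rational $b$, finds the carrier and the barycentric coordinates of $b$ in time polynomial in $m$, $\log U$ and the length of $b$. For real $b$ it uses a number of arithmetic operations and comparisons polynomial in $m$, $\log U$ and $\log(2+\|b\|)$.*

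*Proof. Step 1: the grids.* Put

$$n=m+1,\qquad V=2^{n+1}nU,\qquad \Delta=n!\,V^n,$$

$$q_i=1+i\Delta\quad(i=1,\dots,m),\qquad q=q_1\cdots q_m .$$

The number $\Delta$ bounds every minor of order at most $n$ of a matrix whose entries are bounded by $V$. The $q_i$ are odd and exceed $\Delta$. They are pairwise coprime: a prime dividing both $q_i$ and $q_j$, $i\ne j$, cannot divide $\Delta$, so it divides $j-i$, which itself divides $\Delta$.

Let $K$ be the least power of two greater than $n^2q\Delta^2V$. All these integers have length polynomial in $m$ and $\log U$.

The *grid values of level $j$* in coordinate $i$ are the numbers in $1/q_i+K^{-j}\mathbb Z$. A *cube of level $j$* is a product of $m$ factors, each of which is a grid value or a closed interval between consecutive grid values. Cubes may therefore have any dimension from $0$ to $m$. The relative interiors of the cubes of one level partition $R^m$. Each cube is a union of cubes of the next level.

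*Step 2: centers.* Let $Q$ be a cube of level $j$ and positive dimension. Let $h=K^{-j}$, and let $z$ be the corner of $Q$ with the smallest coordinates. Apply Proposition 2, with $\rho=2nU$, to the lattice

$$\{(a,\ a(z)/h)\mid a\in\mathbb Z^n\}.$$

This gives independent forms $a^1,\dots,a^t$ of height at most $V$ with $|a^i(z)|\le Vh$. Consequently

$$|a^i(x)|\le nVh\qquad\text{for all }x\in Q.\tag{1}$$

Let $E(Q)$ be their common zero set, with $E(Q)=R^m$ if $t=0$.

If a form $a$ of height at most $U$ has a zero in $Q$, then $|a(z)|\le mUh$. Its lattice vector has Euclidean norm at most $\rho$, so $a$ lies in the span of the $a^i$. Hence

$$\text{every form of height at most }U\text{ with a zero in }Q\text{ vanishes on }E(Q).\tag{2}$$

Call $Q$ *good* if $E(Q)$ meets $Q$, and *bad* otherwise.

It will be shown that for a good cube, $E(Q)$ meets the relative interior. Take $x\in E(Q)\cap Q$, and let $I$ be the set of indices for which $x_i$ is a grid value of level $j$. Suppose that the coordinate projection of $E(Q)$ to $R^I$ is not onto. Then a nonzero affine function of the coordinates in $I$ vanishes on $E(Q)$. Since $E(Q)$ is nonempty, this function lies in the span of the $a^i$. Choose such a function with minimal support. By Cramer's rule it can be scaled to a form $a$ whose nonzero coefficients are, up to sign, minors of the matrix with rows $a^i$. Thus $a$ has height at most $\Delta$.

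The equation $a(x)=0$ gives

$$\sum_{i\in I}a_i/q_i\in K^{-j}\mathbb Z .$$

Since the $q_i$ are coprime to each other and to $K$, each $q_i$ divides $a_i$. As $q_i>\Delta$, all these $a_i$ are zero, and then $a_0=0$. This is a contradiction.

The projection is therefore onto, and $x$ can be moved within $E(Q)$ so that its coordinates in $I$ change in any prescribed direction. Keep fixed the coordinates that are constant on $Q$, and move the other coordinates in $I$ inward. A sufficiently small step reaches the relative interior of $Q$.

For a good cube, use a fixed polynomial-time algorithm to maximize $\varepsilon$ subject to $x\in E(Q)\cap Q$ and

$$z_i+\varepsilon\le x_i\le z_i+h-\varepsilon\quad\text{for each coordinate } i \text{ that is not constant on }Q.$$

The resulting point $x$ is the *center* $v(Q)$. It lies in $E(Q)$ and in the relative interior of $Q$, and it depends only on $Q$, $m$ and $U$. Testing whether $Q$ is good and finding its center take time polynomial in $m$, $\log U$, $j$ and $\log(2+\|z\|)$.

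*Step 3: bad cubes do not persist.* For a cube $Q$ of side $h$, let $L(Q)\subset R^n$ be the span of all forms of height at most $V$ that are bounded in absolute value by $nVh$ on $Q$. Call these forms its generators. This space is used only in the analysis.

Let $Q$ be bad, and let $Q'\subset Q$ be a cube of the next level and the same dimension. The claim is that

$$L(Q')\subsetneq L(Q).\tag{3}$$

A generator of $L(Q')$ is bounded on $Q$ by $nVh/K+mVh\le nVh$. This proves the inclusion.

To see that it is strict, consider the program

$$\text{Minimize }\varepsilon\quad\text{subject to}\quad x\in Q,\quad -\varepsilon\le a^i(x)\le\varepsilon\quad(i=1,\dots,t).$$

Its value is positive because $Q$ is bad, and it is attained at a vertex. The program has $n$ variables, an integer matrix with entries bounded by $V$, and right-hand sides in $(h/q)\mathbb Z$. Cramer's rule gives

$$\max_i|a^i(x)|\ge \frac{h}{q\Delta}\qquad\text{for all }x\in Q.\tag{4}$$

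By (1), each $a^i$ belongs to $L(Q)$. If $a^i$ also belongs to $L(Q')$, it is a combination of at most $n$ independent generators of $L(Q')$. The coefficients are ratios of integer minors and so are bounded by $\Delta$. On $Q'$ one then has

$$|a^i(x)|\le n\Delta\cdot \frac{nVh}{K}<\frac{h}{q\Delta}.$$

By (4) this cannot hold for every $i$, which proves (3).

Since $\dim L(Q)\le m+1$, there is no nested sequence of $m+2$ bad cubes of equal dimension and consecutive levels.

*Step 4: the triangulation.* Put $J=m(m+2)$ and $k_j=m-\lfloor j/(m+2)\rfloor$. Start with $Y_0=R^m$. For $j<J$, obtain $Y_{j+1}$ by removing the relative interiors of all good cubes of level $j$ and dimension $k_j$ that are contained in $Y_j$.

Each $Y_j$ is a union of cubes of level $j$ and dimension at most $k_j$. Indeed, suppose this holds up to index $j$. The removed cubes have maximal dimension, so $Y_{j+1}$ is the union of the other cubes of level $j$ in $Y_j$. It is therefore a union of cubes of level $j+1$. Any of these with dimension $k_j$ lies in a bad cube of level $j$ and the same dimension in $Y_j$. By Step 3, no cube of dimension $k$ survives the $m+2$ stages at which $k_j=k$. This completes the induction. In particular, $Y_J$ is a discrete set of grid points.

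Triangulations $\mathcal T_j$ of $Y_j$ are now constructed by descending induction, with two properties:

(a) Every cube of level $j$ in $Y_j$ is a union of simplices.

(b) No form of height at most $U$ takes both positive and negative values on one simplex.

Let $\mathcal T_J$ consist of the points of $Y_J$. Suppose that $\mathcal T_{j+1}$ is given and that $Q$ is removed at stage $j$. The relative boundary of $Q$ is a union of cubes of level $j+1$ in $Y_{j+1}$. By (a), it is triangulated by the simplices $\sigma\in\mathcal T_{j+1}$ that it contains. Adjoin the point $v(Q)$ and all the simplices $\operatorname{conv}(\{v(Q)\}\cup\sigma)$. Since the center is a relative interior point, the relative interiors of the new simplices partition the relative interior of $Q$. Doing this for every removed cube gives a triangulation $\mathcal T_j$ with property (a).

For (b), take a form of height at most $U$ and a new simplex in $Q$. If the form has no zero in $Q$, it has one sign on all of $Q$. Otherwise it vanishes at $v(Q)$ by (2), and it does not take both signs on $\sigma$. In either case (b) holds.

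Set $\mathcal T(m,U)=\mathcal T_0$. An affine function that is nonnegative on a simplex is either zero throughout or positive on the relative interior. Thus (b) gives (i). Every simplex lies in a cube of level zero, and every vertex is a grid point of level $J$ or the center of a cube of level less than $J$. This gives (ii).

*Step 5: point location.* Start with $x=b$ and a mass $\mu=1$. At stage $j=0,\dots,J-1$ the current point $x$ belongs to $Y_j$. Find by bisection the cube $Q$ of level $j$ whose relative interior contains $x$. This cube is contained in $Y_j$. There are three cases.

1. If $Q$ is not a good cube of dimension $k_j$, then $x\in Y_{j+1}$, and nothing is changed.
2. If it is such a cube and $x=v(Q)$, assign the mass $\mu$ to $v(Q)$ and stop.
3. Otherwise write $x=(1-\tau)v(Q)+\tau x'$, where $x'$ is on the relative boundary of $Q$ and $0<\tau<1$. Assign the mass $(1-\tau)\mu$ to $v(Q)$, and replace $(x,\mu)$ by $(x',\tau\mu)$.

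If the last stage is completed, assign the remaining mass to $x\in Y_J$. By the construction in Step 4, the points receiving mass span the carrier of $b$, and their masses are its barycentric coordinates.

In the third case, write $v=v(Q)$. Then $\tau$ is the largest of the ratios $(x_i-v_i)/(w-v_i)$, where $i$ ranges over the nonconstant coordinates and $w$ over the two endpoints of the $i$th factor of $Q$. Once the largest ratio is identified, the new vector $(\mu,\mu x)$ is a linear function of the old one. Its coefficients are determined by $v$ and $w$ and have polynomial length. At most $m$ such maps are composed, so all numbers keep polynomial length when $b$ is rational. Only $J$ cubes are examined, all within distance one of $b$. This proves (iii). Q.E.D.

For $\|b\|\le1$, the barycenter of the carrier is a point of polynomial length in the same $U$-cell as $b$. Theorem 1 thus contains the rounding theorem of [6], with a larger polynomial.

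THEOREM 2. *Let $B\subset R^m$ be closed. Let $F$ be an l.h.c. correspondence from $B$ to $R^l$ of height $W$, with closed convex values. Put $U=(l+1)!\,W^{l+1}$, and let $\lambda_v$ be the barycentric coordinates of $\mathcal T(m,U)$. Then for every search rule $s$ for $F$,*

$$f(b)=\sum_{v:\ \lambda_v(b)>0}\lambda_v(b)\,s(v)\tag{5}$$

*is a continuous selection of $F$, affine on each simplex in $B$. One evaluation makes at most $m+1$ calls to $s$, at points of length polynomial in $m$, $l$, $\log W$ and $\log(2+\|b\|)$. If $s$ is computable in polynomial time, then $f$ is computable exactly in polynomial time at rational points.*

*Proof.* Fix $b\in B$, and let $C$ be its $U$-cell. By Proposition 1, $B$ has height $U$, so $C\subset B$. By Theorem 1(i), the carrier of $b$ lies in the closure of $C$ and hence in $B$. Thus (5) is defined. Its continuity and the bounds on its evaluation follow from Theorem 1. It remains to prove that $f(b)\in F(b)$.

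Call a form $a$ on $R^m\times R^l$ *valid* if it has height at most $W$ and $a(b,x)\ge0$ for every $x\in F(b)$. It is first shown that

$$F(b)=\{x\mid a(b,x)\ge0\text{ for every valid }a\}.\tag{6}$$

The set $F(b)$ is a union of sign classes of the finitely many affine functions $a(b,\cdot)$ with $a$ of height at most $W$. Being closed and convex, it is a polyhedron. One of these classes has the same dimension as $F(b)$. Hence the affine hull of $F(b)$ is the common zero set of those functions $a(b,\cdot)$ that vanish on $F(b)$.

A point of $F(b)$ at which none of the remaining functions vanishes is a relative interior point. Each facet of $F(b)$ is therefore covered by the zero sets of the remaining functions. As there are finitely many, the facet lies in one of them. That function, with the appropriate sign, is valid and defines the facet. This proves (6).

Let $a$ be valid, and take $b'\in C$ and $x'\in F(b')$. The $W$-cell of $(b',x')$ lies in the graph of $F$. Its projection has height $U$ and contains $b'$, so it contains $b$. The cell thus contains a point $(b,x)$ with $x\in F(b)$. Since $a$ has one sign on the cell, $a(b',x')\ge0$.

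Now let $v$ be a vertex of the carrier of $b$. Choose $b^k\in C$ tending to $v$. By lower hemicontinuity there are $x^k\in F(b^k)$ tending to $s(v)$. Hence $a(v,s(v))\ge0$, and

$$a(b,f(b))=\sum_v\lambda_v(b)\,a(v,s(v))\ge0 .$$

By (6), $f(b)\in F(b)$. Q.E.D.

The continuity is effective. By Theorem 1(ii) and Cramer's rule, the slopes of the $\lambda_v$ on the unit cube have polynomial length. If $s$ runs in polynomial time, the Lipschitz constant of $f$ on that part of $B$ is therefore at most exponential in a polynomial of the instance length.

If the graph of $F$ is a cone, one may use the selection $\|b\|f(b/\|b\|)$, with value zero at the origin. The number of arithmetic operations and the lengths of the queries are then bounded independently of $b$.

To describe the limits of Theorem 2, define a *scheme* to be a deterministic procedure with no restriction on its running time. It is given $B$, $l$, $W$ and a real point $b\in B$. It asks, possibly adaptively, for finitely many values of a search rule $s$, and it returns a point $f_s(b)$. A scheme *serves* a class of correspondences if $f_s$ is a continuous selection of $F$ whenever $F$ is in the class, has domain $B$ and height $W$, and admits $s$ as a search rule.

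THEOREM 3. (a) *In each dimension $m$, a scheme serving the class of Theorem 2 makes at least $m+1$ calls on some input.*

(b) *If lower hemicontinuity is replaced by the assumption that a continuous selection exists, at least $2^m-1$ calls are needed.*

(c) *If the values are required to be contractible instead of convex, no scheme serves the class.*

*Proof.* (a) Let $B=\{b\ge0\mid\sum_i b_i\le1\}$, and let $F(b)$ be the smallest face of $B$ containing $b$. This correspondence is l.h.c. and has height one. Let $s(v)$ be a vertex of $F(v)$. The continuous function $f_s$ maps every face of $B$ into itself, so it is onto, by a standard consequence of Brouwer's theorem.

Choose $b$ with $f_s(b)$ in the interior of $B$. If at most $m$ calls are made at $b$, all the answers lie in one facet. The same answers arise from a search rule for the constant correspondence equal to that facet. The scheme then returns the same interior point, which is incorrect.

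(b) Let $B=[0,1]^m$ and $l=W=1$. Run the scheme at $b=0$ with $F\equiv[0,1]$ and $s\equiv1/2$. If it makes fewer than $2^m-1$ calls, it misses one of the disjoint segments $\{tu\mid0<t\le1\}$, where $u\in\{0,1\}^m$ and $u\ne0$.

For $\varepsilon\in\{0,1\}$, change $F$ to $\{\varepsilon\}$ and $s$ to $\varepsilon$ on that segment. The new correspondence has height one and admits the constant selection $\varepsilon$. Every continuous selection of it takes the value $\varepsilon$ at the origin. But the scheme returns the same number there for both values of $\varepsilon$.

(c) Let $B=[0,1]$ and $l=W=2$. Put

$$F(b)=[\max(0,2b-1),\ \min(1,2b)]\times\{0\}.$$

Let $F'(b)$ be the union of the left, upper and right sides of the unit square. Both correspondences are l.h.c., with closed contractible values. They share the search rule equal to $(0,0)$ for $b\le1/2$ and to $(1,0)$ otherwise. Thus $f_s$ must be a selection of both, so it takes only these two values. It takes the first at $b=0$ and the second at $b=1$, and hence is not continuous. Q.E.D.

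The first application concerns programs with too many columns or too many rows to be listed.

COROLLARY 1. *Let $A$ have integer entries bounded by $W$.*

(a) *Suppose that $r(b)=b$, and let $B$ be the set on which $P(b)$ has a solution. Let $\gamma$ be a constant, and let $s$ assign to each rational $v\in B$ a feasible policy of cost at most $\gamma\Pi(v)$. Then (5), with $U=m!\,W^m$, is a continuous feasible policy of cost at most $\gamma\Pi(b)$ on $B$. The work of finding the queries and their weights does not depend on the number of columns.*

(b) *Suppose that $c$ has integer entries bounded by $W$, that $P(b)$ has a solution throughout a closed set $B$, and that each component of $r$ is a continuous function on $B$ of height $W$. Then any search rule for $\zeta$ yields a continuous optimal policy, with at most $m+1$ calls per evaluation. The queries and weights are found in time polynomial in $m$, $l$, $\log W$ and the length of $b$, whatever the number of rows.*

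*Proof.* (a) Take a basis $M$ of $(A,-I)$ that is primal and dual feasible at $b$. The conditions $M^{-1}b\ge0$ are given by forms of height at most $U$. By Theorem 1(i), they hold at every vertex of the carrier of $b$. The basis is therefore optimal at these vertices, and $\Pi(b)=\sum_v\lambda_v(b)\Pi(v)$. Feasibility and the bound on the cost follow by averaging.

(b) By Proposition 3, $\zeta$ is l.h.c., and its values are closed and convex. The $j$th constraint says that there is a number $u$ with $u=r_j(b)$ and $A_jx\ge u$. By Proposition 1 it defines a set of height $2W^2$. The set of feasible pairs $(b,x)$ has the same height.

A feasible $x$ is optimal if and only if there is no feasible $x'$ with $c\cdot x'<c\cdot x$. A second use of Proposition 1 shows that $\zeta$ has height $(l+1)!\,(2W^2)^{l+1}$. Theorem 2 applies. Q.E.D.

Tietze's extension theorem also acquires a polynomial-time form. No distances or nearest points have to be computed.

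COROLLARY 2. *Let $Z\subset R^m$ be closed and let $g:Z\to R^l$ be continuous, both of height $W$. Suppose that membership in $Z$ and the values of $g$ can be computed in polynomial time at rational points. Then $g$ has a continuous piecewise affine extension to $R^m$ that is computable in polynomial time at rational points.*

*Proof.* Put $F(b)=\{g(b)\}$ on $Z$ and $F(b)=R^l$ elsewhere. This correspondence has height $W$. It is l.h.c. because $Z$ is closed and $g$ is continuous. Apply Theorem 2 to the rule equal to $g$ on $Z$ and to zero elsewhere. Q.E.D.

Finally, let $G$ be an integer $d\times e$ matrix such that $Gz\le0$, $z\ge0$ imply $z=0$. In the *linear production game* with technology $G$, endowments $b^1,\dots,b^N\in R^d_+$ and prices $p\in R^e$, a coalition $S$ has the worth

$$w(S)=\max\Big\{p\cdot z\ \Big|\ Gz\le\sum_{i\in S}b^i,\ z\ge0\Big\}.$$

The core consists of the $x\in R^N$ with $\sum_{i\in S}x_i\ge w(S)$ for all $S$, with equality for the set of all players. The flow games of [7] are a special case.

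COROLLARY 3. *For each such $G$ there is a core allocation $f(b,p)$ that is jointly continuous in all endowments and prices. For rational data it is computed exactly, by one algorithm, in time polynomial in the length of $(G,b,p)$.*

*Proof.* For rational data, let $y$ be an optimal dual solution for the set of all players, and put $s(b,p)=(y\cdot b^1,\dots,y\cdot b^N)$. This is Owen's allocation [13], and it belongs to the core by duality. Let $W$ bound the entries of $G$, and put $U=d!\,W^d$. Using $\mathcal T(Nd,U)$ for $b$ and $\mathcal T(e,U)$ for $p$, define

$$f(b,p)=\sum_{v,u}\lambda_v(b)\,\lambda_u(p)\,s(v,u).$$

The vertices $v$ that occur are nonnegative by Theorem 1(i). The function is continuous, and at most $(Nd+1)(e+1)$ terms occur.

Fix $S$, and take a basis of $(G,I)$ that is primal and dual feasible for its program at $(b,p)$. Primal feasibility is expressed by forms in $b$ of height at most $U$, and dual feasibility by such forms in $p$. The basis is therefore optimal at every pair $(v,u)$ in the sum. Its value is bilinear in endowments and prices. Hence the worth of $S$ at $(b,p)$ is the average of its worths at the pairs $(v,u)$, with the weights $\lambda_v(b)\lambda_u(p)$. Averaging the core conditions completes the proof. Q.E.D.

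*Remark 1.* Theorem 2 with $l=1$ shows that every continuous real function $g$ of height $W$ on a closed set satisfies $g(b)=\sum_v\lambda_v(b)g(v)$ for $U=2W^2$. Consider any family of games in which the worth of each coalition is such a function. By averaging, an algorithm for the core can be made continuous. The same holds for an approximate core, with the same approximation factor, even if the worths themselves are NP-hard to compute.

*Remark 2.* An exponential Lipschitz constant is unavoidable in Corollary 3, regardless of computing time. Let there be two resources, and let the worth of a coalition be the smaller of its two holdings. For $j=0,\dots,k$, let player $\alpha_j$ own $2^j$ units of the first resource and player $\beta_j$ own $2^j$ units of the second. One further player owns one unit of the first.

If the first holding of a coalition exceeds the second by $0$ or $1$, the same is true of its complement. Every core allocation then pays the coalition exactly its second holding. Apply this to $\{\alpha_j,\beta_0,\dots,\beta_{j-1}\}$ and to $\{\alpha_j,\beta_j\}$. Induction on $j$ shows that $\alpha_j$ receives $0$ and $\beta_j$ receives $2^j$.

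If the further player instead owns one unit of the second resource, then by symmetry $\alpha_k$ receives $2^k$. Every core selection for these $2k+3$ players thus has Lipschitz constant at least $2^k$.
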